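# Static Formulations that Reproduce Node Tightening in Factorable Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization algorithms rebuild their relaxations from the current variable bounds at every node of the search tree. We show that one mixed-integer linear program, written before the search begins, can do this work. We consider bounded factorable programs whose terms have a bounded number of variables and are relaxed by linear inequalities computed in polynomial time. If these relaxations shrink with the bounds, every search tree with $L$-bit branching points is reproduced node for node by variable branching and lift-and-project cuts, with range reductions counted as branchings. The formulation and the number of cuts per node are polynomial in the input size and $L$. If every branching point lies on a dyadic grid with at most $K$ steps across the current interval, a formulation of size polynomial also in $K$ needs no cuts. Its linear relaxation performs any number of range reductions on such grids by itself. Reproducing all $L$-bit trees node for node without cuts can require $2^{L-1}$ integer variables. For $0-1$ hyperbolic programs with bounds valid over the linear constraints, neither cuts nor grids are needed.

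**Key words:** Factorable programming, Spatial branch and bound, Range reduction, Extended formulations, Fractional programming

## 1. Introduction

A $0-1$ hyperbolic program has the form

$$(H)\qquad \max\ \sum_{i=1}^m \frac{a_i(x)}{b_i(x)}\quad\text{s.t.}\quad Dx\le c,\quad x\in\{0,1\}^n,$$

where $a_i$ and $b_i$ are affine, $b_i$ is positive at feasible points, and $D$ has $k$ rows. Tawarmalani, Ahmed and Sahinidis [17] gave eight mixed-integer reformulations of (H), with coefficients that depend on bounds for the ratios. They found that it pays to recompute these bounds and rewrite the formulation at each node, a step they called *node tightening*.

The same step drives spatial branch and bound for general factorable programs [14, 16]. It also separates a global solver from a mixed-integer linear solver, which receives its constraints once and then branches and adds generic cuts. We ask whether this advantage is inherent, or whether a better root formulation of polynomial size can replace it.

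There is a large literature on mixed-integer linear relaxations of nonlinear programs. Piecewise relaxations [11] with resolution $2^{-L}$ have size exponential in $L$, even when only $O(L)$ of their variables are binary [18]. Adaptive versions rebuild the formulation as they proceed [15]. Size polynomial in $L$ has been achieved for squares and products [4, 9], and the formulation of a square in [4] stays sharp when its binary variables are fixed. For (H), He, Liu and Tawarmalani [12] obtained relaxations that dominate those of [17] without using bounds.

Iterated range reduction was studied by Caprara and Locatelli [8]. Belotti et al. [5] computed the limit of interval propagation on linear constraints by one linear program. With integer variables, computing that limit is NP-hard [7]. The analogous question of compiling a constraint propagator into clauses is governed by monotone circuit complexity [6]. We know of no earlier result that simulates general spatial branch and bound on a fixed formulation of polynomial size.

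In this paper, we give such simulations. We assume that each nonlinear term has at most $r$ variables, with $r$ fixed, and that its linear relaxation is computed in polynomial time from the bounds on those variables.

1. If the relaxations shrink with the bounds, every tree with $L$-bit branching points is reproduced node for node by branch and cut, with no loss in the bound. Range reductions count as branchings here. Each rebuilt inequality costs fewer than $(2L)^r$ lift-and-project cuts (Theorem 4.2).
2. If intervals are split on dyadic grids of at most $K$ steps, branching on binary variables suffices, and range reductions on these grids cost no nodes (Theorem 5.2). Bisection is the case $K=2$.
3. If the relaxations shrink with the bounds, one linear program dominates arbitrarily many rounds of optimization-based bound tightening and rebuilding, under every fixing of the original binary variables. The computed bounds are padded by $\varepsilon$ times the width of the range, plus $2^{-L}$ (Corollary 5.3).

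The formulations do not depend on the objective or on the tree. They are constructed in time polynomial in the input size, $L$, and $K$ or $1/\varepsilon$. The polynomials are large, and we make no claim of practical efficiency.

Storing the bounds in free integer variables does not give these results, because the search would have to exhaust the values of those variables. We use instead a family of intervals that is fine at every scale, yet falls into polynomially many classes of disjoint intervals. One register per class then identifies the interval of that class containing a point. Branching forces the registers to binary values, and linear encodings of circuits turn those values into the rebuilt inequalities.

Section 2 defines the algorithms to be simulated, and Section 3 constructs the formulation. Sections 4 and 5 contain the two simulations. Section 6 shows that cuts and grids cannot both be dropped from a node-for-node simulation, and that exponentially small padding is intractable. In Section 7, we return to (H).

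## 2. Node Tightening in Factorable Programs

After introducing auxiliary variables and scaling, a bounded factorable program reads

$$(F)\qquad \max\ \gamma^Ty\quad\text{s.t.}\quad y\in P_0,\quad y_{S_t}\in G_t\ \ (t=1,\dots,q),\quad y_j\in\{0,1\}\ \ (j\in J).$$

Here $P_0\subseteq[0,1]^d$ is given by rational linear inequalities, and $|S_t|\le r$. The *terms* $G_t$ are arbitrary sets, such as graphs of products, graphs of univariate functions, or integrality conditions. The usual factorization has $r=3$.

A *box* is a product $B=\prod_j B_j$ of closed rational intervals in $[0,1]$. For $j\in J$, the side $B_j$ is $[0,1]$, $\{0\}$ or $\{1\}$.

DEFINITION 2.1. A *rule* is a polynomial-time algorithm that, given $t$ and $B_{S_t}=\prod_{j\in S_t}B_j$, returns linear inequalities valid for $G_t\cap B_{S_t}$. Let $R_t(B_{S_t})$ be the set of points of $B_{S_t}$ that satisfy them, and put

$$R(B)=\{y\in P_0\cap B \mid y_{S_t}\in R_t(B_{S_t})\text{ for all }t\}.$$

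The rule is *monotone* if $B'_{S_t}\subseteq B_{S_t}$ implies $R_t(B'_{S_t})\subseteq R_t(B_{S_t})$.

McCormick's inequalities form a monotone rule. So do the secant and endpoint tangents of a square, and the inward rounding of bounds on an integer variable. Throughout, the rule is fixed, and $L\ge1$ and $K\ge2$ are integers.

DEFINITION 2.2. A *split* of $B$ produces boxes $B'$ and $B''$ by replacing one side $[l,u]$ with $[l,\theta]$ and $[\theta,u]$, where $l<\theta<u$. For $j\in J$, it replaces $[0,1]$ with $\{0\}$ and $\{1\}$. If $R(B)\cap R(B'')=\emptyset$ for either part $B''$, the passage from $B$ to the other part $B'$ is a *reduction*.

A *rebuilding tree* starts from $[0,1]^d$. Each node $\nu$ applies finitely many reductions to the box it receives and obtains a box $B_\nu$, with relaxation $R(B_\nu)$. Unless it is a leaf, it splits $B_\nu$ between its two children.

A split has *precision $L$* if $\theta$ is a multiple of $2^{-L}$. It is *coarse* if, for some $h\in\{0,\dots,L\}$, the numbers $l,\theta,u$ are multiples of $2^{-h}$ and $u-l\le K2^{-h}$. Splits of binary variables have both properties.

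Up to outward rounding, reductions include probing and optimization-based bound tightening. An objective cutoff known in advance may be included in $P_0$. A reduction that relies on a later incumbent is recorded as a split with one pruned child.

DEFINITION 2.3. A *static formulation* of (F) is a mixed-integer linear program in $y$ and further variables such that every feasible $y$ of (F) extends to a feasible point. A search tree on it *reproduces* a rebuilding tree if the trees have the same shape and, at each node $\nu$, every point of its linear relaxation satisfies $y\in R(B_\nu)$.

A reproducing tree thus has an equally good or better upper bound at every node. *Variable branching* imposes $v\le s$ or $v\ge s+1$ on an integer variable $v$, with $s$ an integer. A *lift-and-project cut* [2] is an inequality that is valid on both faces $z=0$ and $z=1$ of the current relaxation, for one binary variable $z$.

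## 3. A Static Reformulation

The first tool lets binary values select a system of inequalities. It combines the standard linear encoding of circuits [1, 19] with the exactness of McCormick's inequalities when one factor is binary.

LEMMA 3.1. *Suppose an algorithm maps each $\alpha\in\{0,1\}^\ell$, within $T$ steps, to a rational linear system $\Phi(\alpha)$ in variables $\xi\in[0,1]^p$. In time polynomial in $T$, $\ell$ and $p$, one can describe a polytope $\Pi$ in variables $(\alpha,\xi,\omega)$, all in $[0,1]$, with the following property. For binary $\alpha$, the point $\xi$ satisfies $\Phi(\alpha)$ if and only if $(\alpha,\xi,\omega)\in\Pi$ for some $\omega$.*

*Proof.* Clear denominators, write each coefficient and right-hand side as a difference of nonnegative binary integers, and pad the output to a fixed format. Convert the algorithm to a circuit of NOT and AND gates. Represent a NOT gate by $w=1-w_1$ and an AND gate by

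$$w\ge0,\qquad w\le w_1,\qquad w\le w_2,\qquad w\ge w_1+w_2-1.$$

These four inequalities are equivalent to $w=w_1w_2$ when $w_1$ is binary and $w_2\in[0,1]$. A binary input therefore forces every gate to its correct value. Use the same inequalities for the product of each coefficient bit with the variable that the coefficient multiplies. Each row of $\Phi(\alpha)$ is now a fixed linear inequality in these products and the output bits. □

DEFINITION 3.2. For $j\notin J$, a *cell* is an interval $[l,u]\subseteq[0,1]$ whose endpoints are multiples of $2^{-h}$ and satisfy $0<u-l\le K2^{-h}$, for some $h\in\{0,\dots,L\}$. With $h$ least possible, its *type* is

$$\big(h,\ \ 2^hl \bmod (K+1),\ \ 2^h(u-l)\big).$$

For $j\in J$, the cells are $[0,1]$, $\{0\}$ and $\{1\}$, each of its own type. The *name* $\langle I\rangle\in\{0,1\}^{2L+3}$ of a cell $I=[l,u]$ is the bit 1 followed by the binary expansions of $2^Ll$ and $2^Lu$.

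A variable can have exponentially many cells, but it has at most $\chi=(L+1)K(K+1)$ types. A cell has fewer than $K$ coarse splits, and the parts of each are cells.

LEMMA 3.3. *Distinct cells of the same type are disjoint. If $I'$ is a part of a coarse split of $I$, then $I'$ is the only cell of its type that meets $I$.*

*Proof.* Both claims are trivial for $j\in J$. Otherwise, distinct cells whose common type begins with $h$ have length at most $K2^{-h}$. They differ by a translation of at least $(K+1)2^{-h}$, so they are disjoint.

Let the split of $I$ use the mesh $2^{-h}$. The type of $I'$ begins with some $h'\le h$, so $I$ has length at most $K2^{-h'}$. Translating its subset $I'$ by at least $(K+1)2^{-h'}$ moves it off $I$. □

For $j\notin J$ and $I=[l,u]$, write $Y\lhd I$ for the inequalities $2^Ll\le Y\le 2^Lu-1$. For $j\in J$, let $Y\lhd I$ mean $Y\in I$.

Besides $y$, the formulation has a *position* $Y_j\in[0,2^L-1]$ for each $j$. For each $j$ and each type $\tau$, it has a *register* $\alpha_{j\tau}\in[0,1]^{2L+3}$, whose first entry is its *flag*. We write $\alpha_j(I)$ and $z_j(I)$ for the register and the flag belonging to the type of $I$. The unconditional constraints are

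$$y\in P_0,\qquad Y_j\le 2^Ly_j\le Y_j+1\ \ (j\notin J),\qquad Y_j=y_j=z_j(\{1\})\ \ (j\in J),\tag{1}$$

$$\alpha_j([0,1])=\langle[0,1]\rangle\qquad(j=1,\dots,d).\tag{2}$$

For each $j$ and $\tau$, apply Lemma 3.1 with input $\alpha_{j\tau}$, scaling $Y_j$ into $[0,1]$. If the input names a cell $I$ of type $\tau$, the selected system is

$$Y_j\lhd I,\tag{3}$$

$$z_j(I')+z_j(I'')=1,\qquad \alpha_j(I')=z_j(I')\langle I'\rangle,\qquad \alpha_j(I'')=z_j(I'')\langle I''\rangle,\tag{4}$$

where (4) is written for every coarse split $I',I''$ of $I$. For any other binary input, the system is empty.

Finally, for each term $t$ and each choice of types $(\tau_j)_{j\in S_t}$, apply Lemma 3.1 with input $(\alpha_{j\tau_j})_{j\in S_t}$. If these registers name cells $I_j$ of the respective types, the selected system is

$$y_{S_t}\in R_t\Big(\prod_{j\in S_t}I_j\Big).\tag{5}$$

Otherwise it is empty.

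Let $Q$ be the resulting polytope. Formulation (S1) consists of $Q$ and the requirement that positions and flags be integers. Lemma 3.1 is used at most $d\chi+q\chi^r$ times, so (S1) is constructed in time polynomial in the size of (F), $L$ and $K$.

We say that a point of $Q$ *registers* a box $B$ if every side $B_j$ is a cell and $\alpha_j(B_j)=\langle B_j\rangle$. The other coordinates of the point may be fractional. By (2), every point of $Q$ registers $[0,1]^d$.

PROPOSITION 3.4. *(S1) is a static formulation of (F). Moreover, if a point of $Q$ registers $B$, then:*

*(a) $y\in R(B)$;*

*(b) for every coarse split $B',B''$ of $B$, the flags $z',z''$ of the two new sides satisfy $z'+z''=1$. The point registers $B'$ if $z'=1$, and $B''$ if $z''=1$.*

*Proof.* Let $y$ be feasible for (F), and choose integer positions satisfying (1). Set $\alpha_{j\tau}=\langle I\rangle$ if a cell $I$ of type $\tau$ satisfies $Y_j\lhd I$, and $\alpha_{j\tau}=0$ otherwise. Since $Y_j\lhd I$ implies $y_j\in I$, Lemma 3.3 shows that this is well defined. Constraints (1)–(3) hold, and (5) holds by validity of the rule.

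To check (4), suppose that $Y_j\lhd I$. Exactly one of $Y_j\lhd I'$ and $Y_j\lhd I''$ holds, say the first. Then $\alpha_j(I')=\langle I'\rangle$. No other cell of the type of $I''$ meets $I$, so $\alpha_j(I'')=0$. Thus (4) holds, and Lemma 3.1 supplies the remaining variables.

Now let a point of $Q$ register $B$. The registers of the sides of $B$ are binary, so Lemma 3.1 enforces (3)–(5) for these cells. Constraints (1), (3) and (5) give (a), and (4) gives (b). □

## 4. Simulation by Branch and Cut

Branching on binary variables can be converted into cuts; see Basu et al. [3]. We include the short proof of the version we need.

LEMMA 4.1. *Let $Q'$ be a rational polytope and $\pi$ a rational affine function. Consider a branching tree with $\lambda$ leaves on binary variables whose values on $Q'$ lie in $[0,1]$. If $\pi\ge0$ holds on the face of $Q'$ at every leaf, then $\pi\ge0$ can be derived with $\lambda-1$ lift-and-project cuts of polynomial encoding length.*

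*Proof.* For a node $\mu$, let $\delta_\mu$ be the sum of $z$ over the branches $z=0$, and of $1-z$ over the branches $z=1$, on the path to $\mu$. Let $\mu$ be a leaf. At a vertex of $Q'$, either $\delta_\mu=0$, in which case $\pi\ge0$, or $\delta_\mu>0$. Vertices have polynomial encoding length. Hence one number $M$ of polynomial encoding length makes $\pi+M\delta_\mu\ge0$ valid on $Q'$ for all leaves.

Proceed towards the root. If $\mu$ branches on $z$, its children provide

$$\pi+M(\delta_\mu+z)\ge0,\qquad \pi+M(\delta_\mu+1-z)\ge0.$$

So $\pi+M\delta_\mu\ge0$ holds both for $z=0$ and for $z=1$, and it is a lift-and-project cut. At the root, it reads $\pi\ge0$. □

For a monotone rule, a reduction is a split in which one child has an empty relaxation. We may therefore replace each reduction by two additional nodes.

THEOREM 4.2. *Let the rule be monotone, and construct (S1) with $K=2$. Every rebuilding tree without reductions whose splits have precision $L$ is reproduced on (S1) by variable branching and lift-and-project cuts. At a node $\nu$, fewer than $(2L)^r$ cuts, each of polynomial encoding length, are used for each inequality that the rule returns for $B_\nu$.*

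*Proof.* For a split of $y_j$ at $\theta$, branch on $Y_j\le 2^L\theta-1$ or $Y_j\ge2^L\theta$. For $j\in J$, branch on $Y_j=y_j$. Consider a node with box $B$. Before any cuts are added, its relaxation is

$$Q_B=Q\cap\{Y_j\lhd B_j\text{ for all }j\},$$

on which $y\in P_0\cap B$. It remains to derive each inequality $\pi\ge0$ that the rule returns for a term $t$. We build an auxiliary branching tree on flags and apply Lemma 4.1 to $Q_B$.

Take $j\in S_t\setminus J$ and start from the cell $[0,1]$. While an endpoint of $B_j$ lies in the interior of the current cell, halve the cell by branching on the flag of its left half. The endpoints of $B_j$ are multiples of $2^{-L}$, so these splits are coarse. At most two cells of each length are halved, which gives at most $2L$ leaves. For $j\in S_t\cap J$, branch once on $y_j$ instead.

Repeat this below each leaf for the next variable of $S_t$, and so on. The auxiliary tree has at most $(2L)^r$ leaves. By Proposition 3.4(b), the points at a leaf register the box whose sides are the final cells $I_j$ for $j\in S_t$, and $[0,1]$ elsewhere.

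If some $I_j$ is not contained in $B_j$, then the conditions $Y_j\lhd I_j$ and $Y_j\lhd B_j$ are incompatible. By (3), the leaf is empty. Otherwise, (5) and monotonicity give

$$y_{S_t}\in R_t\Big(\prod_{j\in S_t}I_j\Big)\subseteq R_t(B_{S_t}).$$

Thus $\pi\ge0$ holds at every leaf. □

## 5. Simulation without Cuts

We now incorporate range reduction into the formulation. Let

$$Q^+=\bigcap_z\operatorname{conv}\big((Q\cap\{z=0\})\cup(Q\cap\{z=1\})\big),$$

where $z$ ranges over the at most $d\chi$ flags. Each convex hull has a linear description using two scaled copies of $Q$ [2]. Formulation (S2) consists of these descriptions and the requirement that flags be binary. It contains the points constructed in Proposition 3.4, so it is a static formulation. Its size is polynomial in the size of (F), $L$ and $K$.

This single convexification accounts for any number of successive reductions.

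LEMMA 5.1. *If a point $\xi\in Q^+$ registers $B$, and a coarse reduction leads from $B$ to $B'$, then $\xi$ registers $B'$.*

*Proof.* Let $B''$ be the discarded part and $z''$ the flag of its new side. Suppose that $z''>0$ at $\xi$. Then $\xi$ is a convex combination of points of $Q$ in which a point $\xi^1$ with $z''=1$ has positive weight.

Register entries lie in $[0,1]$, so every entry that is binary at $\xi$ has the same value at $\xi^1$. Hence $\xi^1$ registers $B$. By Proposition 3.4, it also registers $B''$, and its $y$-part lies in $R(B)\cap R(B'')=\emptyset$. This is impossible. So $z''=0$ at $\xi$, and Proposition 3.4(b) applies. □

THEOREM 5.2. *For any rule, every rebuilding tree whose splits and reductions are coarse is reproduced on (S2) by branching on binary variables, without cuts. If the tree branches only on variables in $J$, no other variable of (S2) needs to be integer.*

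*Proof.* We show by induction that every point of the relaxation at a node registers the box that the node receives. This holds at the root by (2). If it holds at $\nu$, repeated use of Lemma 5.1 shows that every such point registers $B_\nu$. By Proposition 3.4(a), it satisfies $y\in R(B_\nu)$.

If $\nu$ splits $B_\nu$ into $B'$ and $B''$, branch on the flag $z'$ of the new side of $B'$. By Proposition 3.4(b), the points with $z'=1$ register $B'$, and those with $z'=0$ register $B''$. For a split of $j\in J$, the flag equals $y_j$ or $1-y_j$. □

The next statement does not refer to grids. Let $\varepsilon>0$, let $R(B)$ be nonempty, and let $[l,u]$ be the range of $y_j$ over $R(B)$. For $j\notin J$, a *padded tightening* intersects $B_j$ with

$$\big[\,l-\varepsilon(u-l)-2^{-L},\ \ u+\varepsilon(u-l)+2^{-L}\,\big].$$

For $j\in J$, it replaces a side $[0,1]$ by $\{1\}$ if $l>0$, and otherwise by $\{0\}$ if $u<1$.

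COROLLARY 5.3. *Let the rule be monotone, let $\varepsilon>0$ be rational, and take $K=4+\lceil2/\varepsilon\rceil$. Let $B^0$ arise from $[0,1]^d$ by fixing some variables in $J$, and let $B$ arise from $B^0$ by any finite sequence of padded tightenings. Then every point of $Q^+$ with $y\in B^0$ satisfies $y\in R(B)$.*

*Proof.* Fix such a point. By (1) and Proposition 3.4(b), it registers $B^0$. We show that it registers a subbox of each box in the sequence. The result then follows from Proposition 3.4(a) and monotonicity.

Let $B$ be the current box, and let $C$ be a minimal registered box contained in $B$. Then $y\in R(C)\subseteq R(B)$. By Lemma 5.1, no coarse reduction applies to $C$. We claim that $C$ is contained in the next box. Let $j$ be the tightened variable and $[l,u]$ its range over $R(B)$.

Suppose that $j\in J$ and $l>0$. Then $C_j\ne\{0\}$, because $y_j\ge l$. Also $C_j\ne[0,1]$, because $\{0\}$ could be discarded. So $C_j=\{1\}$. The case $u<1$ is symmetric.

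Suppose that $j\notin J$, and write $C_j=[l',u']$. Let $g=2^{-h}$, where $h\le L$ is the largest exponent that qualifies $C_j$ as a cell. If $u'-l'>g$, neither $[l',l'+g]$ nor $[u'-g,u']$ can be discarded, so both meet $[l,u]$. If $u'-l'=g$, the same holds because $y_j\in C_j\cap[l,u]$. Thus

$$C_j\subseteq[l-g,\ u+g].$$

If $h=L$, we are done. Otherwise, maximality of $h$ gives $Kg/2<u'-l'\le u-l+2g$. Hence $g<2(u-l)/(K-4)\le\varepsilon(u-l)$. □

## 6. Limits of Static Formulations

Theorem 4.2 uses cuts, while Theorem 5.2 restricts the branching points. A node-for-node simulation of polynomial size cannot do without both concessions, even with general integer variables.

PROPOSITION 6.1. *Let (F) consist of the term $y_2=y_1^2$ on $[0,1]^2$, with a rule that includes the secant. Suppose that variable branching alone on some static formulation reproduces every tree made of one split of $y_1$ with precision $L$. Then this formulation has at least $2^{L-1}$ integer variables.*

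*Proof.* Fix a feasible extension $\xi(s)$ of $(s,s^2)$ for each $s\in[0,1]$. For a split at $\theta$, the left child adds one bound on an integer variable to the root relaxation. It contains $\xi(s)$ for $s<\theta$ and excludes $\xi(s)$ for $s>\theta$. The $2^L-1$ values of $\theta$ therefore require different bounds.

The left child must also satisfy the secant $y_2\le\theta y_1$. If its bound were slack at $\xi(0)$, it would contain $(1-\lambda)\xi(0)+\lambda\xi(1)$ for small $\lambda>0$. That point has $y_1=y_2=\lambda$ and violates the secant. So the bound is tight at $\xi(0)$, and each integer variable has only two such bounds. □

Taking $K=2^L$ shows that the size of the formulation in Theorem 5.2 must grow at least linearly with $K$. We leave open whether arbitrary trees of precision $L$ can be simulated without cuts if a polynomial increase in the number of nodes is allowed.

The dependence on $1/\varepsilon$ in Corollary 5.3 cannot be made polylogarithmic either. The argument follows the hardness of integer bound propagation [7] and uses the lattice property of monotone two-variable inequalities [13].

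PROPOSITION 6.2. *Unless $\mathrm P=\mathrm{NP}$, no linear relaxation of (F) with the property in Corollary 5.3 can be constructed in time polynomial in the size of (F), $L$ and $\log(1/\varepsilon)$. This holds even if $J=\emptyset$ and all terms are integrality conditions, relaxed by inward rounding.*

*Proof.* Given integers $0\le\rho_i<m_i$, it is NP-complete to decide whether some integer $v_0$ satisfies $v_0\not\equiv\rho_i\pmod{m_i}$ for all $i$ [10, Problem AN2]. Equivalently, we seek integers in $[-1,\prod_im_i]$ such that

$$\rho_i+1\le v_0-m_iv_i\le\rho_i+m_i-1\quad\text{for all }i.$$

After scaling, this is an instance of (F). In the original units, $R(B)$ consists of these inequalities and integer bounds. The denominators of its vertices are at most a number $\Delta$ of polynomial encoding length. Choose $\varepsilon=2^{-L}$, with $L$ polynomially large, so that every padding is less than $1/\Delta$ in these units.

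Suppose that no sequence of padded tightenings produces an empty relaxation. Choose a reachable box $B$ whose inward rounding is minimal under inclusion. The polytope $R(B)$ is closed under componentwise maxima, so it has a greatest point, which is a vertex. A fractional coordinate of this point would lie at least $1/\Delta$ below its integer upper bound. A padded tightening would then lower that bound, contradicting minimality. So the point is integral, and the instance is feasible.

A relaxation with the stated property is therefore empty exactly when the instance is infeasible, and linear programming decides the instance. □

## 7. $0-1$ Hyperbolic Programs

For the algorithm of [17], a much smaller formulation suffices. Assume that each $b_i$ is positive on $P=\{x\in[0,1]^n\mid Dx\le c\}$. Identify affine functions with vectors in $\mathbb R^{n+1}$, writing $e_0$ for the constant 1 and $e_j$ for $x_j$. Let $\mathcal S$ be the set of the $2n+k$ slack functions of $P$.

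The strongest linear formulation in [17], called (R8), has variables $f_i,g_i,u_{ij},v_{ij}$ for $1/b_i$, $a_i/b_i$, $f_ix_j$ and $g_ix_j$. It linearizes the identities $f_ib_i=1$, $g_i=f_ia_i$ and $g_ib_i=a_i$. It also linearizes the nonnegative products of each $s\in\mathcal S$ with

$$f_i^u-f_i,\qquad f_i-f_i^l,\qquad g_i^u-g_i,\qquad g_i-g_i^l.\tag{6}$$

Node tightening recomputes the bounds in (6). Consider instead symmetric matrices $W^i$, representing $(1,x)(1,x)^T/b_i(x)$, and the formulation

$$(S3)\qquad\begin{aligned}\max\ &\sum_i a_i^TW^ie_0\\ \text{s.t.}\ &W^ib_i=(1,x),\qquad W^i_{jj}=W^i_{0j}&&\text{for all }i,j,\\ &s^TW^is'\ge0&&\text{for all }i\text{ and }s,s'\in\mathcal S,\\ &x\in P\cap\{0,1\}^n.\end{aligned}$$

This is the 1-term formulation of [12], augmented with the products involving $Dx\le c$. It has $O(m(n+k)^2)$ constraints. We observe that its dominance persists throughout the tree.

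THEOREM 7.1. *Let $P_\nu$ be the face of $P$ obtained by fixing some variables at 0 or 1. The linear relaxation of (S3), restricted to $x\in P_\nu$, projects into that of (R8) for any bounds valid on $P_\nu$.*

*Proof.* Take a point of the restricted relaxation, fix $i$, and drop this index. We first show that $p^TWs\ge0$ whenever $s\in\mathcal S$ and the affine function $p$ is nonnegative on $P_\nu$.

The cone generated by $\mathcal S$ contains $e_0$. By Farkas' lemma, it therefore contains every affine function that is nonnegative on $P$. In particular, it contains $b-\lambda s$ for some $\lambda>0$. If $s_0\in\mathcal S$ is a slack fixed at zero at the node, then

$$0\le\lambda\,s_0^TWs\le s_0^TWb=s_0(x)=0.$$

Again by Farkas' lemma, $p$ is a nonnegative combination of $\mathcal S$ plus a linear combination of such slacks $s_0$. This proves the claim.

Set $f=W_{00}$, $u_j=W_{0j}$, $g=a^TWe_0$ and $v_j=a^TWe_j$. The equations of (R8) follow from symmetry and $Wb=(1,x)$. Its inequalities follow from the claim with $p=f^ub-e_0$, $e_0-f^lb$, $g^ub-a$ and $a-g^lb$. □

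A ratio attains its extreme values over $P_\nu$ at vertices. If $P$ is integral, the theorem thus covers the exact $0-1$ bounds, including those used for cardinality constraints in [17]. It does not cover stronger $0-1$ bounds when $P$ is not integral.

Both the gain from node tightening and the further gain from (S3) can be exponential.

PROPOSITION 7.2. *Consider branching on the original variables to prove optimality.*

*(a) For some unconstrained instance of (H) with $n+2$ variables, (R8) needs at least $2^n$ leaves with root bounds, and at most four with node tightening.*

*(b) For some unconstrained instance with $n$ variables, (R8) with node tightening needs $2^n$ leaves, while the root relaxation of (S3) is exact.*

*Proof.* (a) Maximize

$$\sum_{j=1}^n\frac1{1+w_1+w_2+x_j}+\Big(\frac16\sum_{j=1}^nx_j+n(w_1-w_2)\Big),$$

regarding the last bracket as a ratio with denominator 1. The optimal value $3n/2$ is attained at the $2^n$ points with $w=(1,0)$. The best root bounds on each of the first $n$ ratios are $1/4$ and $1$.

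A node containing two optimal points has a free variable $x_j$. Starting from one of these points, set

$$x_j=\tfrac12,\qquad f_j=g_j=\tfrac7{16},\qquad u_{jj}=v_{jj}=\tfrac18.$$

Evaluate the other ratios at this $(w,x)$, and set every other product variable to the product of its factors. This satisfies the relaxation of (R8) and has value $3n/2+1/48$. So no leaf contains two optimal points.

With node tightening, branch on $w_1$ and $w_2$, and put $\beta=1+w_1+w_2$. The rebuilt constraints give $\beta f_j+u_{jj}=1$ and $u_{jj}\ge x_j/(\beta+1)$. They bound $f_j$ above by an affine function that is exact at $x_j\in\{0,1\}$. All four bounds are therefore exact.

(b) Maximize $\sum_jx_j/(1+x_j)-\frac12\sum_jx_j$, which is zero at every binary point. At any node, the tightened relaxation contains the true values of the ratios and products at all points of $P_\nu$. Setting one free variable to $1/2$ gives the value $1/12$, so every leaf fixes all variables. In (S3), the equations $W^j_{0j}+W^j_{jj}=x_j$ and $W^j_{jj}=W^j_{0j}$ make the $j$th ratio equal to $x_j/2$. The root bound is zero. □
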